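# Self-normalization under weak identification and practically significant endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Wald-type inference in which the standard error is replaced by the unweighted self-normalizer of Dette, Möllenhoff and Wied (2025), computed from the sample fractions $t\in[\epsilon,1]$. We show that this normalizer protects against weak identification, and that the trimming constant $\epsilon$ determines the protection. For an instrumental variable coefficient, a constant critical value with uniform asymptotic level $\alpha$ exists if $\epsilon<\sin^2(\pi\alpha/2)$ and does not exist if $\epsilon>\sin^2(\pi\alpha/2)$. For every sufficiently small fixed $\epsilon$, the ordinary pivotal quantile gives asymptotic size exactly $\alpha$, whatever the instrument strength and the degree of endogeneity.

Up to an error that vanishes with $\epsilon$, the same quantile is uniformly valid for a large class of rational functionals, including points where their gradient is zero. This covers subvectors and polynomial functions of the coefficients in linear instrumental variable models with heteroskedastic and serially dependent errors. The loss of power under strong identification also vanishes with $\epsilon$. As an application, we obtain tests for relevant endogeneity in distribution regression that need no assumption on instrument strength.

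## 1 Introduction

Distribution regression (Foresi and Peracchi, 1995; Chernozhukov et al., 2013) describes how covariates affect the whole distribution of an outcome. Many questions in this model concern a distance $\psi$ between two fitted distribution functions, and estimators of such distances have complicated variances. Self-normalization avoids these variances. It was developed for time series by Kiefer et al. (2000) and Shao (2010), among others, and for relevant hypotheses by Dette et al. (2020).

Dette, Möllenhoff and Wied (2025), henceforth DMW, brought this approach to distribution regression. Let $\hat\psi_n(t)$ be the estimate from the first fraction $t$ of the sample, and let $\hat\psi_n=\hat\psi_n(1)$. They use the normalizer

$$
\hat V_n^2=\int_\epsilon^1\{\hat\psi_n(t)-\hat\psi_n\}^2\,dt \tag{1.1}
$$

and the quantiles $q_{1-\alpha}=q_{1-\alpha}(\epsilon)$ of

$$
\mathbb W=\frac{\mathbb B(1)}{\big[\int_\epsilon^1\{\mathbb B(t)/t-\mathbb B(1)\}^2dt\big]^{1/2}}, \tag{1.2}
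$$

where $\mathbb B$ is a standard Brownian motion. Their Remark 3.2 argues that the choice of $\epsilon$ has little effect. Their Remark 3.4 proposes to test for *relevant endogeneity* by applying the same rule to the distance between an ordinary and an instrumental variable (IV) fit.

The theory behind (1.2) rests on the delta method, which fails when instruments are weak. There is also a classical obstruction. If a parameter can be unidentified and has unbounded range, then a confidence interval that is always bounded has worst-case coverage zero (Gleser and Hwang, 1987; Dufour, 1997). This is commonly taken to exclude Wald intervals with a constant critical value; see, for example, the discussion in Lee et al. (2023). One would therefore expect the interval

$$
\big[\hat\psi_n-q\hat V_n,\ \hat\psi_n+q\hat V_n\big] \tag{1.3}
$$

to be invalid for every $q$.

In this paper we prove that it is valid if $\epsilon$ is small enough. Two mechanisms are responsible. When the instrument is weak, the recursive first-stage coefficient is likely to cross zero, so that the integral (1.1) diverges. Lévy's arcsine law gives the probability of this event and leads to the threshold $\sin^2(\pi\alpha/2)$. When the instrument is strong but not infinitely so, a crossing is far too rare to offset the distortion of the Wald ratio. Here the particular form of (1.1) matters. Earlier self-normalizers downweight small $t$, whereas (1.1) gives about the same weight to every dyadic range of sample sizes. The curvature of the estimator in small subsamples then inflates $\hat V_n$, and we show that this inflation exceeds the distortion at *every* instrument strength.

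Existing robust methods are built around the source of the identification failure. They invert a test of the moment conditions (Anderson and Rubin, 1949), screen the first stage (Stock and Yogo, 2005; Andrews, 2018), or let the critical value depend on it (Lee et al., 2022, 2023). For subvectors under general covariance structures, they use projections or two-step procedures (Dufour and Taamouti, 2005; Chaudhuri and Zivot, 2011; Guggenberger et al., 2024). The self-normalized moments of Gautier and Rose (2022) are studentized moment conditions and also lead to test inversion. Vanishing gradients form a separate difficulty (Drton and Xiao, 2016), which arises for every squared distance near zero. To our knowledge, it has not been shown before that one Wald statistic with its strong-identification critical value can handle both difficulties, without covariance estimation or test inversion.

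Section 2 introduces the framework. Section 3 contains the main results: the threshold and the exact size for an IV coefficient (Theorem 3.1), uniform validity for rational functionals (Theorem 3.2), and local power (Theorem 3.3). Section 4 treats relevant endogeneity. Three auxiliary lemmas are proved in the Appendix. The limitations of the results are discussed in Remark 3.1.

## 2 Sequential estimators of weakly identified parameters

Let $\mathcal F_n$ be a class of distributions for a sample of size $n$, and let $\theta=\theta(F)\in\mathbb R^d$ be a reduced-form parameter. We write $\hat\theta_n(j/n)$ for its estimator from the first $j$ observations and interpolate linearly between these points.

**Assumption 2.1.** There is a set $\mathcal S$ of positive definite matrices with the following property. For every $\epsilon\in(0,1)$ and every sequence $F_n\in\mathcal F_n$, each subsequence has a further subsequence along which

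$$
\big\{\sqrt n\big(\hat\theta_n(t)-\theta(F_n)\big)\big\}_{t\in[\epsilon,1]}\leadsto\big\{\Sigma^{1/2}\mathbb B_d(t)/t\big\}_{t\in[\epsilon,1]} \tag{2.1}
$$

in the supremum norm, for some $\Sigma\in\mathcal S$. Here $\mathbb B_d$ is a $d$-dimensional standard Brownian motion.

This is the uniform version of the invariance principle used by DMW. It allows heteroskedasticity and weak serial dependence, and it places no restriction on the value of $\theta$.

Let $R$ and $Q\not\equiv0$ be polynomials. A number $\psi$ is called *admissible* for $F$ if

$$
R(\theta(F))=\psi\,Q(\theta(F)).
$$

If both polynomials vanish at $\theta(F)$, the parameter is unidentified and every $\psi$ is admissible. We put $\hat\psi_n(t)=R(\hat\theta_n(t))/Q(\hat\theta_n(t))$ and define $\hat V_n$ by (1.1).

If $Q(\hat\theta_n(t))=0$ for some $t\in[\epsilon,1]$, we set $\hat V_n=\infty$, and (1.3) is the real line. Unless $R$ vanishes at the same point, this is simply the value of the integral, because $\hat\psi_n(\cdot)$ is piecewise rational and has a pole. For $q>0$, the asymptotic size is

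$$
\operatorname{Size}(q,\epsilon)=\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_n}\ \sup_{\psi\text{ admissible}}\mathbb P_F\big(|\hat\psi_n-\psi|>q\hat V_n\big).
$$

We write $\operatorname{Size}^+(q,\epsilon)$ for the same quantity without the absolute value. A polynomial is called *multi-affine* if it has degree at most one in each variable separately.

**Example 2.1.**

(a) *One regressor and one instrument.* Let $\theta=(\pi,\gamma)$ contain the reduced-form and first-stage coefficients of the instrument. The structural coefficient satisfies $\pi=\psi\gamma$, and $\hat\psi_n=\hat\pi_n/\hat\gamma_n$ is the IV estimator. Exogenous controls are allowed.

(b) *Just-identified models.* Let $\theta=(\pi,\Pi)$, where $\Pi$ is square and $\pi=\Pi\beta$. Let $\psi=g(\beta)$ for a polynomial $g$ of degree $j\ge1$, for example a single coordinate. By Cramer's rule, $g(\Pi^{-1}\pi)=R/Q$ with $Q=(\det\Pi)^j$, and $g(\beta)$ is admissible whatever the rank of $\Pi$. The determinant is multi-affine.

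(c) *Over-identified models.* Estimate $(\pi,\Pi)$ sequentially in each half of the sample, and let $\hat\theta_n$ stack the two estimators. For a fixed positive definite weight matrix $\Omega$, put

$$
\hat\beta=\tfrac12\big\{(\hat\Pi_1^\top\Omega\hat\Pi_2)^{-1}\hat\Pi_1^\top\Omega\hat\pi_2+(\hat\Pi_2^\top\Omega\hat\Pi_1)^{-1}\hat\Pi_2^\top\Omega\hat\pi_1\big\}.
$$

This is a symmetrized split-sample estimator in the spirit of Angrist and Krueger (1995). Under strong identification, it is first-order equivalent to the minimum distance estimator with weight $\Omega$. The statements in (b) hold with $\det\Pi$ replaced by the multi-affine polynomial $\det(\Pi_1^\top\Omega\Pi_2)$.

## 3 Uniform validity of self-normalized inference

It is convenient to invert time. Put $S=1/\epsilon$, $L=\log S$ and $\nu(ds)=s^{-2}ds$. For a function $G$ on $[1,S]$ and $1\le v\le S$, define

$$
\|G\|_v^2=\int_1^vG^2\,d\nu,\qquad \mathcal V(G)=\|G-G(1)\|_S .
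$$

The substitution $s=1/t$ turns $\hat V_n$ into $\mathcal V$ applied to $s\mapsto\hat\psi_n(1/s)$. It turns the limit in (2.1) into a Brownian motion $\mathbb X(s)$ with covariance $\Sigma$. In particular, $\mathbb W$ has the law of $B(1)/\mathcal V(B)$ for a standard Brownian motion $B$, and the numerator and denominator are independent.

We write $\phi$, $\Phi$ and $z_{1-\alpha}$ for the standard normal density, distribution function and quantile, and put $\bar\Phi=1-\Phi$.

**Theorem 3.1.** *Consider Example 2.1(a) under Assumption 2.1. Suppose that each $\mathcal F_n$ contains a distribution with $\pi=\gamma=0$, and that $\sqrt n|\gamma(F_n)|\to\infty$ for some sequence $F_n\in\mathcal F_n$.*

*(a) For all $\epsilon\in(0,1)$ and $q>0$,*

$$
\operatorname{Size}(q,\epsilon)\ge\max\Big\{\mathbb P(|\mathbb W|>q),\ \frac2\pi\arcsin\sqrt\epsilon\Big\}.
$$

*(b) For all $\epsilon\in(0,1)$,*

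$$
\lim_{q\to\infty}\operatorname{Size}(q,\epsilon)=\frac2\pi\arcsin\sqrt\epsilon .
$$

*Hence a constant critical value with size at most $\alpha$ exists if $\epsilon<\sin^2(\pi\alpha/2)$, and none exists if $\epsilon>\sin^2(\pi\alpha/2)$.*

*(c) For every $\alpha\in(0,1)$ there is $\epsilon_0>0$, depending only on $\alpha$, such that*

$$
\operatorname{Size}(q_{1-\alpha/2},\epsilon)=\alpha\qquad\text{for all }\epsilon\in(0,\epsilon_0].
$$

*Proof.* (a) If $\sqrt n|\gamma(F_n)|\to\infty$, the continuous mapping theorem gives $(\hat\psi_n-\psi_n)/\hat V_n\leadsto\mathbb W$. This proves the first bound.

For the second we use Dufour's argument. If $\theta=0$, every $\psi$ is admissible. Letting $\psi\to\infty$ for fixed $n$ shows that the supremum in the definition of the size is at least the probability that $\hat\gamma_n(\cdot)$ has no zero in $[\epsilon,1]$. Paths without a zero form an open set. The lower limit of this probability is therefore at least the corresponding probability for $\mathbb B$, which is $\frac2\pi\arcsin\sqrt\epsilon$.

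For (b) and (c) we pass to the limit experiment. Let $\mathbb Z$ be a standard planar Brownian motion, $e_1=(1,0)^\top$, and $b$ a unit vector. For $\mu\in[0,\infty)$, put

$$
G(s)=\frac{\langle e_1,\mathbb Z(s)\rangle}{\mu+\langle b,\mathbb Z(s)\rangle},\qquad p(\mu,b)=\mathbb P\big(|G(1)|\ge q\mathcal V(G),\ \mathcal N\big).
$$

Here $\mathcal N$ is the event that the denominator does not take both positive and negative values on $[1,S]$. Thus $\mu$ measures the strength of the instrument, and $\rho=\langle e_1,b\rangle$ measures endogeneity. For $\mu=\infty$, put $G=\langle e_1,\mathbb Z\rangle$ and $p(\infty,b)=\mathbb P(|\mathbb W|\ge q)$. Lemma A.1 gives

$$
\operatorname{Size}(q,\epsilon)\le\sup_{\mu\in[0,\infty],\,|b|=1}p(\mu,b). \tag{3.1}
$$

For finite $\mu$, write $\zeta=\mathbb Z(1)$, $f=\mu+\langle b,\zeta\rangle$ and $g=G(1)=\zeta_1/f$. Then

$$
G(s)-G(1)=\frac{\langle e_1-gb,\ \mathbb Z(s)-\zeta\rangle}{f+\langle b,\ \mathbb Z(s)-\zeta\rangle}, \tag{3.2}
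$$

and the reflection principle yields

$$
\mathbb P(\mathcal N\mid\zeta)=2\Phi\big(|f|/\sqrt{S-1}\big)-1. \tag{3.3}
$$

(b) Let $q_j\to\infty$ and $(\mu_j,b_j)\to(\mu,b)$ with $\mu\in[0,\infty]$. If $\mu=0$, then (3.3) gives

$$
p(\mu_j,b_j)\le\mathbb P(\mathcal N)\to\frac2\pi\arctan\frac1{\sqrt{S-1}}=\frac2\pi\arcsin\sqrt\epsilon.
$$

If $\mu>0$, then $\mathcal V(G)>0$ almost surely. This is clear for $\mu=\infty$. For finite $\mu$, (3.2) shows that $\mathcal V(G)=0$ requires $e_1=gb$, up to a null set. In that case $|g|=1$ and $\zeta_1=gf=g\mu+\zeta_1$, which is impossible.

After multiplication by constants, the processes $G_j$ converge almost surely to $G$ at $s=1$ and at almost every $s$. By Fatou's lemma, $\limsup_j|G_j(1)|/\mathcal V(G_j)<\infty$ almost surely, so $p(\mu_j,b_j)\to0$. Together with (a) and (3.1), this proves (b).

(c) Let $q=q_{1-\alpha/2}$ and $z=z_{1-\alpha/2}$. Since $p(\infty,b)=\alpha$, it suffices to show that $p(\mu,b)\le\alpha$ for all finite $\mu$ and all $b$ once $S$ is large.

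*Step 1: the range $\mu<\sqrt S$.* Consider any sequence with $S\to\infty$ and $\mu/\sqrt S\to\lambda\in[0,1]$. By (3.3), $\mathbb P(\mathcal N\mid\zeta)\to2\Phi(\lambda)-1$. If $\lambda=0$, then $p(\mu,b)\to0$.

If $\lambda>0$, then $\mu G(s)=\mathbb Z_1(s)\{1+o_{\mathbb P}(1)\}$ uniformly for $1\le s\le S/L$. Lemma A.2 gives $q\mathcal V(\mu G)\ge z-o_{\mathbb P}(1)$, and $\mu G(1)=\zeta_1+o_{\mathbb P}(1)$. Consequently

$$
\limsup p(\mu,b)\le\mathbb P(|\zeta_1|\ge z)\{2\Phi(\lambda)-1\}\le\alpha\{2\Phi(1)-1\}<\alpha .
$$

By a subsequence argument, $p(\mu,b)<\alpha$ on the whole range $\mu<\sqrt S$ for large $S$.

*Step 2: a pathwise bound for $\mu\ge\sqrt S$.* Below, $C$ denotes absolute constants. Let $\mathcal A=\{|\zeta|\le\mu/4\}$, so that $\mathbb P(\mathcal A^c)\le32/\mu^2$. On $\mathcal A$,

$$
\tfrac34\mu\le f\le\tfrac54\mu,\qquad|g|\le\tfrac13,\qquad\sigma:=|e_1-gb|\in[\tfrac23,\tfrac43].
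$$

Let $O_\zeta$ be the rotation taking $(e_1-gb)/\sigma$ to $e_1$ on $\mathcal A$, and the identity on $\mathcal A^c$. Then $\mathbb Y(s)=O_\zeta\{\mathbb Z(s)-\zeta\}$ is a standard planar Brownian motion started from zero at time $1$, and it is independent of $\zeta$.

Put $x(s)=\langle O_\zeta b,\mathbb Y(s)\rangle/f$. By (3.2), on $\mathcal A$ the inequality $|G(1)|\ge q\mathcal V(G)$ is equivalent to

$$
\frac{|\zeta_1|}{\sigma}\ge q\,\Big\|\frac{\mathbb Y_1}{1+x}\Big\|_S. \tag{3.4}
$$

We have $\sigma^2=1-2\rho g+g^2$, $|g-\zeta_1/\mu|\le C|\zeta|^2/\mu^2$ and $|O_\zeta b-b|\le C|g|$. Hence, on $\mathcal A$,

$$
\Big|\frac{\zeta_1}\sigma-\zeta_1-\frac{\rho\zeta_1^2}{\mu}\Big|\le\frac{C|\zeta|^3}{\mu^2},\qquad\Big|\frac{O_\zeta b}{f}-\frac b\mu\Big|\le\frac{C|\zeta|}{\mu^2}. \tag{3.5}
$$

With all integrals taken over $[1,S]$, define the following functions of $\mathbb Y$:

$$
N=\|\mathbb Y_1\|_S,\qquad\xi=\frac1N\int\mathbb Y_1^2\,\mathbb Y\,d\nu,\qquad\Xi=\frac1N\int\mathbb Y_1^2|\mathbb Y|\,d\nu,
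$$

$$
\Gamma=\min_{|w|=1}\int\mathbb Y_1^2\min\{\langle w,\mathbb Y\rangle^2,S\}\,d\nu .
$$

They satisfy $|\xi|\le\Xi$ and $\Gamma/N\le\sqrt S\,\Xi$.

On $\mathcal A\cap\mathcal N$ we have $x(s)>-1$ for almost every $s$. Since $f^2\le2\mu^2$ and $S\le\mu^2$,

$$
\frac1{1+x}=1-x+\frac{x^2}{1+x}\ge1-x+\frac{\min\{x^2,1\}}2\ge1-x+\frac{\min\{\langle O_\zeta b,\mathbb Y\rangle^2,S\}}{4\mu^2}.
$$

The Cauchy–Schwarz inequality now gives

$$
\Big\|\frac{\mathbb Y_1}{1+x}\Big\|_S\ge\frac1N\int\frac{\mathbb Y_1^2}{1+x}\,d\nu\ge N-\frac{\langle O_\zeta b,\xi\rangle}f+\frac\Gamma{4\mu^2N}. \tag{3.6}
$$

Put

$$
D=-\frac{q\langle b,\xi\rangle}\mu+\frac{q\Gamma}{4\mu^2N},\qquad\kappa=\frac{C(1+q\Xi)}{\mu^2},
$$

and note that $|D|\le5q\Xi/(4\mu)$. By (3.4)–(3.6), rejection on $\mathcal A\cap\mathcal N$ implies

$$
\big|\zeta_1+\rho\zeta_1^2/\mu\big|\ge qN+D-\kappa(1+|\zeta|)^3 .
$$

*Step 3: comparison of the second-order terms.* The variables $N$, $D$ and $\kappa$ are independent of $\zeta$. Applying Lemma A.3 conditionally on $\mathbb Y$, with $c=\rho/\mu$, gives

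$$
p(\mu,b)\le2\,\mathbb E\,\bar\Phi(qN+D)+C(1+q\,\mathbb E\,\Xi)/\mu^2 .
$$

Because $|\phi'|\le1/4$, we have

$$
2\bar\Phi(qN+D)\le2\bar\Phi(qN)-2\phi(qN)D+D^2/4.
$$

The definition of $q$ gives $2\mathbb E\bar\Phi(qN)=\alpha$. The symmetry $\mathbb Y\mapsto-\mathbb Y$ gives $\mathbb E[\phi(qN)\xi]=0$. All terms of order $1/\mu$ have therefore cancelled, and

$$
\mu^2\{p(\mu,b)-\alpha\}\le-\frac q2\,\mathbb E\Big[\frac{\phi(qN)\,\Gamma}{N}\Big]+C\big(1+q^2\,\mathbb E\,\Xi^2\big). \tag{3.7}
$$

The right-hand side depends on neither $\mu$ nor $b$. We show that it is negative for large $S$. By Lemma A.2, $q\sqrt L\to z$, and $N/\sqrt L\to1$ in probability.

For the first term, use $s^{-2}\ge S^{-2}$ and Brownian scaling. This gives $\Gamma/S\ge(1-1/S)^3\Gamma^*$, where

$$
\Gamma^*=\min_{|w|=1}\int_0^1\mathbb Y_1^*(u)^2\min\{\langle w,\mathbb Y^*(u)\rangle^2,1\}\,du
$$

and $\mathbb Y^*$ is a standard planar Brownian motion. Almost surely, $\mathbb Y^*(1/2)$ and $\mathbb Y^*(1)$ are linearly independent and have nonzero first coordinates. By continuity and compactness, $\Gamma^*>0$ almost surely. Hence

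$$
\liminf_{S\to\infty}\ \frac LS\cdot\frac q2\,\mathbb E\Big[\frac{\phi(qN)\,\Gamma}N\Big]>0. \tag{3.8}
$$

For the second term, $\mathbb E(N\Xi)\le C\int_1^Ss^{-1/2}ds\le C\sqrt S$. Since $N\to\infty$ in probability, $\Xi^2/S\to0$ in probability. Moreover, $\Xi^2\le\int\mathbb Y_1^2|\mathbb Y|^2d\nu$, and by Minkowski's inequality this integral has $L^2(\mathbb P)$-norm at most $CS$. Thus $\Xi^2/S$ is uniformly integrable, and $\mathbb E\,\Xi^2=o(S)$.

The second term in (3.7) is therefore $o(S/L)$. By (3.8), the right-hand side of (3.7) is negative for large $S$. ∎

The next result allows several regressors, nonlinear functionals and vanishing gradients. Its only structural condition concerns the denominator.

**Assumption 3.1.** For an integer $K$, the polynomials $R$ and $Q$ have degree at most $K$. The polynomial $Q$ is constant, or it is a product of nonconstant factors $Q_1,\dots,Q_m$, each of which satisfies one of the following conditions:

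1. it has degree one;
2. it is multi-affine and involves at most $K$ coordinates, whose correlation matrix has smallest eigenvalue at least $1/K$ under every $\Sigma\in\mathcal S$.

For some $K$, this holds in all three parts of Example 2.1 whenever the limiting correlation matrices of the first-stage estimators are uniformly nonsingular. No Kronecker structure is needed.

**Theorem 3.2.** *For every $\alpha\in(0,1/2)$, $\delta>0$ and $K$ there is $\epsilon_0=\epsilon_0(\alpha,\delta,K)>0$ such that Assumptions 2.1 and 3.1 imply*

$$
\operatorname{Size}^+(q_{1-\alpha},\epsilon)\le\alpha+\delta\qquad\text{for all }\epsilon\in(0,\epsilon_0].
$$

*The constant $\epsilon_0$ does not otherwise depend on the dimension $d$, on $\mathcal S$, or on the coefficients of $R$ and $Q$.*

Applying the theorem to $R$ and to $-R$ gives the two-sided statement.

*Proof.* By Lemma A.1, we have to bound

$$
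\mathbb P\big(G(1)\ge q_{1-\alpha}\mathcal V(G),\ \mathcal N\big),\qquad G=\frac{R^*(\mathbb X)}{\prod_{i}Q_i^*(\mathbb X)}. \tag{3.9}
$$

Here $R^*\not\equiv0$ has degree at most $K$ and $R^*(0)=0$. The event $\mathcal N$ states that no $Q_i^*(\mathbb X)$ takes both signs on $[1,S]$.

Translations, dilations and limits preserve the properties of being affine or multi-affine in given coordinates. After standardization, each $Q_i^*(\mathbb X)$ can thus be written as $M(\mathbb X')$, where $M\not\equiv0$ is multi-affine in at most $K$ variables. The process $\mathbb X'$ is a Brownian motion with unit variances, whose covariance matrix has eigenvalues at least $1/K$. For a factor of degree one, $\mathbb X'$ is one-dimensional.

Let $S\to\infty$ along a sequence, and let all these objects, including $d$, vary arbitrarily. It suffices to show that the upper limit of (3.9) is at most $\alpha$. We pass to subsequences freely.

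*Step 1: the denominator.* Consider one factor $M$. Let $a_l$ be the Euclidean norm of the coefficients of its homogeneous part of degree $l$, and put $u=S/L$.

Suppose first that $\max_{l\ge1}a_lu^{l/2}>a_0$. After normalization, $M(\sqrt u\,\cdot)$ converges to a nonconstant multi-affine polynomial $M_\infty$. The processes $\mathbb X'(u\,\cdot)/\sqrt u$ converge to a nondegenerate Brownian motion $\mathbb X_\infty$.

The leading homogeneous part of $M_\infty$ is multi-affine and nonconstant, so it takes both signs. By Brownian scaling, the probabilities $\mathbb P(\pm M_\infty(\mathbb X_\infty(j))>0)$ have positive limits as the integer $j$ tends to infinity. By the Hewitt–Savage zero-one law, both signs occur infinitely often almost surely. Since $S/u\to\infty$, the probability that $M(\mathbb X')$ takes both signs on $[u,S]$ tends to one. Hence $\mathbb P(\mathcal N)\to0$.

We may therefore assume that $\max_{l\ge1}a_lu^{l/2}\le a_0$ for every factor. Put $S'=S/L^2$. Since $\sup_{s\le S'}|\mathbb X'(s)|=o_{\mathbb P}(\sqrt u)$, we have $M(\mathbb X'(s))/M(0)\to1$ in probability, uniformly on $[1,S']$. After absorbing a nonzero constant into $R^*$,

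$$
G(s)=R^*(\mathbb X(s))\{1+e(s)\},\qquad\sup_{1\le s\le S'}|e(s)|=o_{\mathbb P}(1). \tag{3.10}
$$

Write $R^*=\sum_{l=1}^KH_l$ with $H_l$ homogeneous of degree $l$, and let $h_l\ge0$ be given by $h_l^2=\mathbb EH_l(\mathbb X(1))^2$. These numbers are not all zero, because $\Sigma$ is positive definite. Put $v=S/L^4$.

*Step 2: a nearly linear numerator.* Suppose that $h_lv^{(l-1)/2}\le h_1$ for all $l\ge2$. Rescale so that $h_1=1$. Then $B=H_1(\mathbb X)$ is a standard Brownian motion, and for $s\le v$,

$$
\mathbb E\{R^*(\mathbb X(s))-B(s)\}^2\le\Big(\sum_{l\ge2}h_ls^{l/2}\Big)^2\le K^2s^2/v .
$$

Thus $\mathbb E\|R^*(\mathbb X)-B\|_v^2\le K^2$ and $R^*(\mathbb X(1))-B(1)=o_{\mathbb P}(1)$. By (3.10) and $\|B\|_v=O_{\mathbb P}(\sqrt L)$, the conditions of Lemma A.2 hold. The upper limit of (3.9) is therefore at most $\alpha$.

*Step 3: a nonlinear numerator.* Suppose instead that $h_lv^{(l-1)/2}>h_1$ for some $l\ge2$. Rescale so that $\max_lh_l=1$. Then $G(1)=O_{\mathbb P}(1)$, and for large $S$,

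$$
\max_lh_l\,(S')^{(l-1)/2}\ge L .
$$

If $h_1=1$, this follows from $S'=L^2v$. If $h_l=1$ for some $l\ge2$, it follows from $\sqrt{S'}\ge L$.

Consider $J=\int_{S'/2}^{S'}R^*(\mathbb X)^2d\nu$. Brownian scaling and the linear independence of the functions $w\mapsto w^{l/2}$ give

$$
\mathbb EJ=\mathbb E\int_{1/2}^1\Big\{\sum_l(S')^{(l-1)/2}H_l(\mathbb X(1))\,w^{l/2}\Big\}^2\frac{dw}{w^2}\ge c_K\sum_l(S')^{l-1}h_l^2\ge c_KL^2,
$$

where $c_K>0$ depends only on $K$.

We now use the inequality of Carbery and Wright (2001, Theorem 8). If $J$ is a polynomial of degree at most $k$ in any finite number of jointly Gaussian variables and $\mathbb EJ^2>0$, then

$$
\mathbb P\big(|J|\le a(\mathbb EJ^2)^{1/2}\big)\le Cka^{1/k}\qquad(a>0),
$$

with an absolute constant $C$. The inequality extends to $L^2$-limits of such polynomials. By approximation with Riemann sums, it applies to our $J$ with $k=2K$. Hence $\mathbb P(J\le L^{3/2})\to0$.

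By (3.10), $\mathcal V(G)\ge\{1-o_{\mathbb P}(1)\}\sqrt J-|G(1)|$. Since $q_{1-\alpha}\sim z_{1-\alpha}/\sqrt L$, it follows that $q_{1-\alpha}\mathcal V(G)\to\infty$ in probability. Thus (3.9) tends to zero. ∎

At regular parameter values, a small $\epsilon$ also removes the usual loss of power from self-normalization.

**Theorem 3.3.** *Let $\theta(F_n)\to\theta$ with $Q(\theta)\ne0$, and let (2.1) hold. Assume that*

$$
\tau^2=\nabla(R/Q)(\theta)^\top\,\Sigma\,\nabla(R/Q)(\theta)>0,
$$

*and put $\psi_n=(R/Q)(\theta(F_n))$. Then, for $\alpha\in(0,1/2)$ and $h\in\mathbb R$,*

$$
\lim_{\epsilon\to0}\lim_{n\to\infty}\mathbb P_{F_n}\Big(\hat\psi_n>\psi_n-\frac{h\tau}{\sqrt n}+q_{1-\alpha}\hat V_n\Big)=\Phi(h-z_{1-\alpha}).
$$

*This is the local power of the Wald test with known variance.*

*Proof.* By the delta method, the inner limit equals $\mathbb P(B(1)+h>q_{1-\alpha}\mathcal V(B))$. By Lemma A.2, $q_{1-\alpha}\mathcal V(B)\to z_{1-\alpha}$ in probability. ∎

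**Remark 3.1.** For the values $\epsilon=0.05$, $0.1$ and $0.2$ studied by DMW, Theorem 3.1(a) gives worst-case error probabilities above $0.14$, $0.20$ and $0.29$, whatever the critical value. For $\alpha=0.05$, the threshold in part (b) is $\epsilon\approx0.00616$.

Robustness has a cost at intermediate instrument strengths. In (3.3), $f^2$ is the limit of the first-stage $F$-statistic. At $\epsilon=0.00616$, the interval is bounded with conditional probability $1/2$ when $f^2\approx73$. This is of the same order as the threshold $104.7$ of Lee et al. (2022) for the conventional $t$-test. An Anderson–Rubin set for a single coefficient is already bounded for much weaker instruments.

The proofs do not give numerical values for $\epsilon_0$, which may be far below $\sin^2(\pi\alpha/2)$. We do not know whether equality holds in Theorem 3.1(a), and we do not claim that $\delta$ can be taken to be zero in Theorem 3.2. For a given $\epsilon<\sin^2(\pi\alpha/2)$, a valid critical value in Example 2.1(a) is determined by the two-parameter supremum in (3.1).

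**Remark 3.2.** (a) Suppose that $\psi$ is restricted to a bounded set in Example 2.1(a). Then (3.1) and the resulting upper bounds also hold for the step-function normalizer of DMW, without interpolation.

Indeed, in this case $|\rho|<1$ in the limit experiment. The numerator and denominator of $G$ form a nondegenerate planar Brownian motion, which almost surely avoids the origin on $[1,S]$. Near a zero $s_0$ of the denominator, Lévy's modulus of continuity gives

$$
G(s)^2\ge\frac{c}{|s-s_0|\log(1/|s-s_0|)}
$$

for a random $c>0$. Hence $\mathcal V(G)=\infty$ on $\mathcal N^c$, and the Fatou argument in Lemma A.1 suffices by itself.

(b) A condition on the denominator cannot be omitted from Theorem 3.2. With one regressor and at least two instruments, the ordinary minimum distance estimator has denominator $\hat\Pi^\top\Omega\hat\Pi$. At $\pi=\Pi=0$, this has no zero on $[\epsilon,1]$ with probability tending to one. The proof of Theorem 3.1(a) then gives size one for every $q$ and $\epsilon$. This is the reason for splitting the sample in Example 2.1(c).

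## 4 Application to relevant endogeneity in distribution regression

Let $Y$ be an outcome, $X$ a vector of exogenous regressors including an intercept, $Y_2$ a possibly endogenous regressor, and $Z$ a scalar instrument. The first stage is $Y_2=X^\top\gamma_1+Z\gamma+V$.

Fix a covariate value $(x,y_2)$ and a finite set $I$ of thresholds. Let $F$ denote the population distribution regression fit that ignores endogeneity, and $F^V$ the structural one. The hypotheses proposed in Remark 3.4 of DMW are

$$
H_0:T\le\Delta^2\quad\text{versus}\quad H_1:T>\Delta^2,\qquad T=\sum_{y\in I}\{F^V(y|x,y_2)-F(y|x,y_2)\}^2 .
$$

The corresponding test rejects if

$$
\hat T_n>\Delta^2+q_{1-\alpha}\hat V_n. \tag{4.1}
$$

We begin with the linear link, where the two fits are obtained by least squares and by IV. Let $\pi(y)$ be the coefficient of $Z$ in the projection of $1\{Y\le y\}$ on $(X,Z)$. Let $b(y)$ be the coefficient of $Y_2$ in its projection on $(X,Y_2)$. Put $\omega=y_2-x^\top\lambda$, where $\lambda$ is the coefficient in the projection of $Y_2$ on $X$.

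The structural slope $\beta(y)$ satisfies $\pi(y)=\gamma\beta(y)$. Both fits have residuals orthogonal to $X$, so their difference at $(x,y_2)$ is $\omega\{\beta(y)-b(y)\}$. Therefore

$$
\gamma^2\,T=\omega^2\sum_{y\in I}\{\pi(y)-\gamma b(y)\}^2, \tag{4.2}
$$

and $\hat T_n(t)$ is the corresponding plug-in ratio.

**Corollary 4.1.** *Let Assumption 2.1 hold for $\theta=(\pi(\cdot),b(\cdot),\gamma,\omega)$. For $\alpha\in(0,1/2)$ and $\delta>0$ there is $\epsilon_0>0$, depending only on $\alpha$ and $\delta$, such that for $\epsilon\le\epsilon_0$,*

$$
\limsup_{n\to\infty}\ \sup_{\mathcal F_n}\ \mathbb P\big(\text{(4.1) holds for some }\Delta\ge0\text{ with }T\le\Delta^2\big)\le\alpha+\delta .
$$

*Proof.* By (4.2), $T$ is admissible for a rational functional satisfying Assumption 3.1 with $K=6$ and $Q=\gamma\cdot\gamma$. The event in question is $\{\hat T_n-T>q_{1-\alpha}\hat V_n\}$, so Theorem 3.2 applies. ∎

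The instrument may be irrelevant, $T$ may be zero, and $\epsilon_0$ does not depend on the number of thresholds. The same argument with $Q=1$ applies to the two-sample problem of DMW on a finite grid, provided their estimated difference satisfies Assumption 2.1. Their lower confidence bound $\hat\Delta_\alpha$ then has uniform asymptotic coverage at least $1-\alpha-\delta$. This includes the degenerate case of their Remark 3.3(b).

We next consider the probit link with a control function, as in Wied (2024), and assume $V\sim N(0,\varsigma^2)$. If $\gamma\ne0$, the probit on $(X,Y_2,V)$ is a reparametrization of the probit on $(X,Y_2,Z)$. Write $(a(y),b(y),c(y))$ for the coefficients of the latter, and $-r(y)$ for the structural coefficient of $V$. Then $c=\gamma r$, and averaging over $V$ gives

$$
F^V(y|x,y_2)=\Phi\left(\frac{x^\top a(y)+y_2b(y)+r(y)(y_2-x^\top\gamma_1)}{\sqrt{1+\varsigma^2r(y)^2}}\right).
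$$

Thus $T=\Psi(\eta,r)$ for a continuously differentiable function $\Psi$, where $\eta$ collects the remaining parameters. We put $\theta=(\eta,c,\gamma)$ and

$$
\hat T_n(t)=\Psi\big(\hat\eta_n(t),\ \hat c_n(t)/\hat\gamma_n(t)\big).
$$

We again set $\hat V_n=\infty$ if $\hat\gamma_n$ has a zero in $[\epsilon,1]$, where the control function estimator is undefined. Since $\Psi$ is bounded, this is now an additional rule and not the value of the integral. Partition $\mathbb X=(\mathbb X^\eta,\mathbb X^c,\mathbb X^\gamma)$ and define

$$
\ell(\mathbb X)=\gamma\,\nabla_\eta\Psi^\top\mathbb X^\eta+\nabla_r\Psi^\top(\mathbb X^c-r\mathbb X^\gamma).
$$

**Theorem 4.2.** *Let Assumption 2.1 hold, with singular $\Sigma$ allowed. Suppose that $(\eta,r,\gamma)$ is bounded and that all limit points $(\eta,r,\gamma,\Sigma)$ lie in a compact set on which*

1. *$\operatorname{Var}\mathbb X^\gamma(1)>0$;*
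2. *$\operatorname{Var}\ell(\mathbb X(1))>0$ whenever $\Psi(\eta,r)=\Delta^2$.*

*Then, for $\alpha\in(0,1/2)$, $\delta>0$ and all sufficiently small $\epsilon$, the test (4.1) has asymptotic size at most $\alpha+\delta$, uniformly over $H_0$.*

Condition 2 is the analogue of the condition $\tau^2>0$ in DMW. It does not require $\gamma\neq0$.

*Proof.* Fix $\epsilon$ and a sequence of null distributions. Along a subsequence, (2.1) holds, $(\eta_n,r_n,\gamma_n)\to(\eta,r,\gamma)$ and $\sqrt n\gamma_n\to\mu\in[-\infty,\infty]$.

Suppose that $|\mu|=\infty$. If $\Psi(\eta,r)<\Delta^2$, consistency of $\hat T_n$ shows that the rejection probability tends to zero. Otherwise, the delta method gives

$$
\sqrt n\,\gamma_n\{\hat T_n(1/s)-T_n\}\leadsto\ell(\mathbb X(s)).
$$

The limit is a nondegenerate Brownian motion and $T_n\le\Delta^2$. The rejection probability is thus asymptotically at most $\alpha$.

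Suppose that $\mu$ is finite, so that $\gamma=0$. The argument of Lemma A.1 bounds the limiting rejection probability by $\mathbb P(G(1)-\Delta^2\ge q_{1-\alpha}\mathcal V(G),\ \mathcal N)$, where

$$
G(s)=\Psi\Big(\eta,\ r+\frac{\mathbb X^c(s)-r\mathbb X^\gamma(s)}{\mu+\mathbb X^\gamma(s)}\Big)
$$

and $\mathcal N$ refers to the denominator $\mu+\mathbb X^\gamma$.

Now let $S\to\infty$, with $\mu$ varying arbitrarily and $(\eta,r,\Sigma)$ convergent. If $\mu^2\le S/L$, the reflection principle gives $\mathbb P(\mathcal N)\to0$. If $\mu^2>S/L$, the fraction in $G$ tends to zero in probability, uniformly on $[1,v]$ with $v=S/L^2$. When the limit of $\Psi(\eta,r)$ is below $\Delta^2$, the bound therefore tends to zero. When the limit equals $\Delta^2$, we use

$$
\mu\{G(s)-\Psi(\eta,r)\}=\ell(\mathbb X(s))+o_{\mathbb P}(1)\,|\mathbb X(s)|,
$$

which holds uniformly on $[1,v]$. Here $\|\,|\mathbb X|\,\|_v=O_{\mathbb P}(\sqrt L)$, and the variance of $\ell(\mathbb X(1))$ is bounded away from zero. Since $\Psi(\eta,r)\le\Delta^2$, Lemma A.2 shows that the upper limit of the bound is at most $\alpha$. ∎

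## A Appendix

The first lemma reduces the asymptotic size to a probability for Brownian motion.

**Lemma A.1.** *Let Assumption 2.1 hold, fix $\epsilon$ and $q>0$, and write $Q=Q_1\cdots Q_m$. Then $\operatorname{Size}^+(q,\epsilon)$ is at most the supremum of*

$$
\mathbb P\big(G(1)\ge q\mathcal V(G),\ \mathcal N\big),\qquad G=\frac{R^*(\mathbb X)}{\prod_iQ_i^*(\mathbb X)} .
$$

*Here $\mathbb X$ is a Brownian motion with covariance $\Sigma\in\mathcal S$, and $\mathcal N$ is the event that no $Q_i^*(\mathbb X)$ takes both positive and negative values on $[1,S]$. The polynomials $R^*$ and $Q_i^*$ range over the nonzero limits of positive multiples of*

$$
w\mapsto(R-\psi_nQ)(\theta_n+w/\sqrt n)\qquad\text{and}\qquad w\mapsto Q_i(\theta_n+w/\sqrt n),
$$

*where $\theta_n=\theta(F_n)$ and $\psi_n$ is admissible for $F_n$. In particular, $R^*(0)=0$. The same bound holds for $\operatorname{Size}(q,\epsilon)$ with $|G(1)|$ in place of $G(1)$.*

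*Proof.* Choose a subsequence of pairs $(F_n,\psi_n)$ along which the size is attained in the limit and (2.1) holds. If $R-\psi_nQ\equiv0$, there is no rejection, so this case can be ignored. Normalize the displayed polynomials to have coefficient vectors of length one, and call them $R_n$ and $Q_{i,n}$. Along a further subsequence they converge to nonzero limits $R^*$ and $Q_i^*$.

By Skorokhod's representation, we may assume that $\mathbb X_n(s)=\sqrt n\{\hat\theta_n(1/s)-\theta_n\}$ converges to $\mathbb X$ uniformly on $[1,S]$, almost surely. The process

$$
G_n=R_n(\mathbb X_n)\Big/\prod_iQ_{i,n}(\mathbb X_n)
$$

is a positive multiple of $\hat\psi_n(1/s)-\psi_n$. Rejection therefore means that $G_n(1)>q\mathcal V(G_n)$ and that no factor vanishes on $[1,S]$.

On $\mathcal N^c$, some $Q_{i,n}(\mathbb X_n)$ eventually takes both signs. By continuity it then has a zero, and there is no rejection.

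Since $\Sigma$ is positive definite, almost surely $Q_i^*(\mathbb X(s))\neq0$ for $s=1$ and for almost every $s$. At these points $G_n(s)\to G(s)$, and Fatou's lemma gives $\liminf\mathcal V(G_n)\ge\mathcal V(G)$. The upper limit of the rejection indicators is thus at most the indicator of $\{G(1)\ge q\mathcal V(G)\}\cap\mathcal N$. Taking expectations proves the claim. The two-sided case is identical. ∎

The second lemma describes the normalizer as $\epsilon\to0$. Its first part is the Brownian form of variance estimation by logarithmic averaging; compare Peligrad and Shao (1995).

**Lemma A.2.** *Let $\alpha\in(0,1/2)$ and $S\to\infty$. For a standard Brownian motion $B$, we have $\mathcal V(B)^2/L\to1$ in probability, and $q_{1-\alpha}\sqrt L\to z_{1-\alpha}$.*

*Suppose further that $v\le S$ satisfies $(\log v)/L\to1$, and that processes $G$ and standard Brownian motions $B$, both depending on $S$, satisfy*

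$$
G(1)-B(1)=o_{\mathbb P}(1),\qquad\|G-B\|_v=o_{\mathbb P}(\sqrt L).
$$

*Then $q_{1-\alpha}\mathcal V(G)\ge z_{1-\alpha}-o_{\mathbb P}(1)$ and $\limsup\mathbb P\big(G(1)\ge q_{1-\alpha}\mathcal V(G)\big)\le\alpha$.*

*Proof.* We have $\mathbb E\mathcal V(B)^2=L-1+1/S$ and

$$
\operatorname{Var}\mathcal V(B)^2=4\int_1^S\int_s^S\frac{(s-1)^2}{s^2u^2}\,du\,ds\le4L .
$$

Thus $\mathcal V(B)^2/L\to1$ in probability, and $\sqrt L\,\mathbb W$ is asymptotically standard normal. This proves the first part.

Since $\nu([1,S])\le1$, the triangle inequality gives

$$
\mathcal V(G)\ge\|B-B(1)\|_v-\|G-B\|_v-|G(1)-B(1)|=\sqrt L\,\{1+o_{\mathbb P}(1)\}.
$$

The remaining claims follow because $B(1)$ is standard normal. ∎

The last lemma shows that a small quadratic distortion affects a two-sided normal probability only at second order.

**Lemma A.3.** *Let $\zeta\sim N(0,I_2)$. There is an absolute constant $C$ such that, for all $m,c\in\mathbb R$ and $\kappa\ge0$,*

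$$
\mathbb P\Big(|\zeta_1+c\zeta_1^2|\ge m-\kappa(1+|\zeta|)^3,\ |c\zeta_1|\le\tfrac14\Big)\le2\bar\Phi(m)+C(c^2+\kappa).
$$

*Proof.* The claim is trivial for $m\le0$, so let $m>0$. Define $k$ by $k(0)=0$ and

$$
k'(u)=\max\{-\tfrac12,\min\{2cu,\tfrac12\}\}.
$$

Then $k$ is even, and $k(u)=cu^2$ whenever $|cu|\le1/4$. The maps $u\mapsto u\pm k(u)$ have slopes in $[1/2,3/2]$. Let $u_\pm\in[2m/3,2m]$ solve $u_\pm\pm k(u_\pm)=m$. The event in the lemma implies

$$
\zeta_1\ge u_+-2\kappa(1+|\zeta|)^3\qquad\text{or}\qquad-\zeta_1\ge u_--2\kappa(1+|\zeta|)^3 .
$$

Splitting the plane into the annuli $j\le|\zeta|<j+1$ gives, for every $u$,

$$
\mathbb P\big(|\zeta_1-u|\le2\kappa(1+|\zeta|)^3\big)\le\sum_{j\ge0}\frac{8\kappa(j+2)^3(j+1)}{2\pi}e^{-j^2/2}\le C\kappa .
$$

The probability in the lemma is therefore at most $\bar\Phi(u_+)+\bar\Phi(u_-)+C\kappa$.

Finally, $|u_\pm-m|\le4|c|m^2$ and $|u_++u_--2m|=|k(u_+)-k(u_-)|\le32c^2m^3$. Taylor's formula yields

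$$
\bar\Phi(u_+)+\bar\Phi(u_-)-2\bar\Phi(m)\le32c^2m^3\phi(m)+16c^2m^4\sup_{u\ge2m/3}|\phi'(u)|\le Cc^2 .\qquad∎
$$
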